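\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\coNP}{\textbf{coNP}}
\newcommand{\PTIME}{\textbf{P}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\NEset}{\mathsf{NE}_\mathsf{PO}}

\title{Equilibria in Quantitative Concurrent Games:\\ A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantitative concurrent game, several agents move simultaneously on a finite graph, observe each other's actions, and pay nonnegative costs until they reach their targets. Deciding whether such a game has a pure Nash equilibrium is known to be NP-complete. The existing proofs first solve a zero-sum game between each agent and all the others. We give a short, self-contained proof that omits this step: memoryless punishments can be read off any given equilibrium, by copying what it does after the deviator's cheapest history to each state. The proof allows binary costs, any number of players, and transitions given by circuits. We also recover the refined classification of the existence problem due to Almagor, Alur and Bansal. One construction gives their three hardness results, and a safety game gives polynomial time for a fixed number of players with unary costs.
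\end{abstract}

\section{Introduction}

Robots that share a workspace, or vehicles that share a road network, each have a destination and each spend their own time and energy on the way. A controller for such a system is useful only if no agent profits from disobeying it. When the system is modeled as a concurrent game on a graph with costs, this requirement says that the controller is a \emph{Nash equilibrium}. Pure equilibria need not exist in these games, so the first algorithmic question is whether there is one.

Klimo\v{s}, Larsen, \v{S}tefa\v{n}\'ak and Thaarup~\cite{KLST} proved that this question is NP-complete. Almagor, Alur and Bansal~\cite{AAB} arrived at the result independently, for games encoded by circuits, and determined how the complexity depends on the number of players and on the encoding of the costs. Their upper bound has three stages. They solve the zero-sum game of each player against the coalition of the others, establishing by value iteration that its values are computable and are attained by memoryless strategies. They then characterize equilibrium outcomes by these values. Finally, they shorten outcomes in an expanded game. The later treatments of related models that we know of follow the same route, and the short ones quote the zero-sum theory~\cite{BBGT,BMSS}.

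This paper shows that the first two stages can be replaced by a lemma with a four-line proof. To certify that an equilibrium exists, we do not need the harshest punishment of each player. We need an adequate one, and the equilibrium already contains it. At each state, let the punishers act as they would have acted had the deviator arrived there as cheaply as possible. This rule is memoryless, and it deters every deviation (Lemma~\ref{lem:punish}). Skipping the loops of the outcome then gives an equilibrium of polynomial size, which is verified by shortest-path computations. The argument uses no values, no determinacy theorem and no fixed-point iteration. This is a real saving under the circuit encoding, where the values are NP-hard to compute (Remark~\ref{rem:circuits}).

We prove the whole classification of the existence problem in~\cite{AAB}. The problem is in NP, even with upper bounds on the costs (Theorem~\ref{thm:np}). It is in P for a fixed number of players with unary costs, where all Pareto-optimal equilibrium costs can also be listed in polynomial time (Theorem~\ref{thm:fixed}). It is trivial for a joint target with uniform costs (Theorem~\ref{thm:joint}). It is NP-hard in the remaining cases (Theorem~\ref{thm:hard}), for which we use one game in place of three. Beyond textbook shortest-path algorithms, we rely only on the NP-hardness of PARTITION and 3SAT~\cite{GJ}. Two further statements of~\cite{AAB} about Pareto-optimal equilibria would, read literally, collapse complexity classes; Remarks~\ref{rem:circuits} and~\ref{rem:pareto} explain this and give the forms in which we prove them.

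\section{Quantitative concurrent graph games}

\paragraph{Model description}
We use the model of~\cite{AAB}. A \emph{game} has a set $\Omega$ of $k$ players, a finite set $V$ of states, and an initial state $v_0$. Player $\alpha$ has a finite nonempty set $\Act_\alpha$ of actions and a target set $F_\alpha\subseteq V$. Let $\Act=\prod_\alpha\Act_\alpha$. A \emph{transition} is a pair $(v,a)\in V\times\Act$. It leads from $v$ to a state $\delta(v,a)$ and charges $\cost_\alpha(v,a)\in\NN$ to each player~$\alpha$.

A \emph{path} from a state is a sequence of consecutive transitions, which may be empty or infinite. A \emph{history} is a finite path from $v_0$. The \emph{weight} $w_\alpha(h)$ of a finite path $h$ is the sum of all its charges to $\alpha$. Players pay only until they arrive: for any path $\rho$, we let $\cost_\alpha(\rho)$ be the weight of the shortest prefix of $\rho$ that ends in $F_\alpha$, and $\infty$ if there is none. Cost vectors lie in $(\NN\cup\{\infty\})^\Omega$ and are compared coordinatewise.

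\paragraph{Nash equilibrium}
A \emph{strategy} of $\alpha$ maps histories to $\Act_\alpha$. A \emph{profile} $P$ consists of one strategy per player, so it maps histories to $\Act$. It produces an infinite path from $v_0$, its \emph{outcome}, whose cost vector is denoted by $\cost(P)$. The profile is a \emph{Nash equilibrium} (NE) if no player can lower her cost by changing only her own strategy. We write $\NEset$ for the set of minimal, or \emph{Pareto-optimal}, vectors among the costs of NEs.

An \emph{$\alpha$-variant} of $a\in\Act$ is a vector that agrees with $a$ outside coordinate $\alpha$; this includes $a$ itself. An \emph{$\alpha$-history} of $P$ is a history in which every step uses an $\alpha$-variant of the vector that $P$ prescribes at that point. These are the histories that $\alpha$ can bring about alone. Since charges are nonnegative, $P$ is an NE if and only if, for every player $\alpha$,
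\begin{equation}\label{eq:ne}
w_\alpha(h)\ge\cost_\alpha(P)\quad\text{for every $\alpha$-history $h$ of $P$ that ends in $F_\alpha$.}
\end{equation}

\paragraph{Problem formulation}
The \emph{existence problem} asks whether a given game has an NE. The \emph{threshold problem} asks whether it has an NE whose cost is at most a given vector. Existence is the case of the threshold $(\infty,\dots,\infty)$.

\paragraph{Representation of games}
States, targets and the actions of each player are listed explicitly. The functions $\delta$ and $\cost$ are given by circuits, so $|\Act|$ may be exponential in the input size. Our upper bounds only evaluate these functions, and hence apply to tables too. Costs are binary unless we say that they are unary. They are \emph{uniform} if every transition charges $1$ to every player. A game has a \emph{joint target} if all the sets $F_\alpha$ coincide. Throughout, $M$ is the largest charge and
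\[
N=(k+1)|V|.
\]

\section{Characterization of NE}

We show that every NE can be replaced by one that has a short description and costs no more. In this section $P$ is an NE, $c=\cost(P)$, and $\alpha$-histories are those of $P$.

\subsection{Playing Against $\alpha$}

For each state $v$ at which some $\alpha$-history ends, choose such a history $h_{\alpha,v}$ of least weight $w_\alpha$, and put
\[
\chi_\alpha(v)=P(h_{\alpha,v}).
\]
At other states, choose $\chi_\alpha(v)\in\Act$ arbitrarily. A \emph{$\chi_\alpha$-path} is a finite path that, whenever it leaves a state $v$, uses an $\alpha$-variant of $\chi_\alpha(v)$. The next lemma says that the other players may switch from $P$ to $\chi_\alpha$ at any moment.

\begin{lemma}\label{lem:punish}
If $h$ is an $\alpha$-history and $g$ is a $\chi_\alpha$-path from the last state of $h$ to $F_\alpha$, then $w_\alpha(h)+w_\alpha(g)\ge c_\alpha$.
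\end{lemma}

\begin{proof}
We use induction on the length of $g$. For empty $g$ the claim is~\eqref{eq:ne}. Otherwise write $g=\tau g'$, where the transition $\tau$ leaves the last state $v$ of $h$. Then $h_{\alpha,v}\tau$ is an $\alpha$-history, so minimality and the induction hypothesis give
\[
w_\alpha(h)+w_\alpha(g)\ \ge\ w_\alpha(h_{\alpha,v}\tau)+w_\alpha(g')\ \ge\ c_\alpha.\qedhere
\]
\end{proof}

\subsection{Characterizing NE}

A \emph{lasso profile} is given by a path $\pi=\mu\eta^\omega$ from $v_0$ with $|\mu\eta|\le N$, and by one map $V\to\Act$ for each player. The players follow $\pi$. If the first departure from $\pi$ is made by a single player $\alpha$, they follow the map for $\alpha$ forever after. If it is made by several players at once, they play a fixed vector; this case is irrelevant to equilibria.

\begin{theorem}\label{thm:lasso}
For every NE $P$, some lasso profile $Q$ is an NE with $\cost(Q)\le\cost(P)$.
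\end{theorem}

\begin{proof}
Let $\tau_0\tau_1\cdots$ be the outcome of $P$, and let $h_t$ be its prefix of length $t$. The \emph{type} of a history consists of its last state and the set of players whose targets it visits. This set only grows with time, so the histories $h_t$ have at most $N$ types. Let $t^*$ be the last time at which the type of $h_t$ occurs, or the first such time if that type occurs infinitely often. Define
\[
t_0=0^*,\qquad t_{j+1}=(t_j+1)^*,\qquad \pi=\tau_{t_0}\tau_{t_1}\cdots.
\]
By induction on $j$, the first $j$ transitions of $\pi$ form a history of the same type as $h_{t_j}$. The sequence $(t_j)$ takes at most $N$ values, and each term determines the next. Hence $\pi=\mu\eta^\omega$ with $|\mu\eta|\le N$. Let $Q$ be the lasso profile given by $\pi$ and the maps $\chi_\alpha$.

Fix a player $\alpha$, and write $\pi_j=\tau_{t_j}\tau_{t_{j+1}}\cdots$. We claim that if $\pi$ has not visited $F_\alpha$ after $j$ steps, then
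\begin{equation}\label{eq:stay}
w_\alpha(h_{t_j})+\cost_\alpha(\pi_j)\le c_\alpha.
\end{equation}
This is clear if $c_\alpha=\infty$. Otherwise, let $T$ be the least time at which $h_T$ ends in $F_\alpha$. The type of $h_t$ tells whether $t<T$. Thus $t_j<T$, and $t\le t^*<T$ whenever $t<T$. So $t_j,t_{j+1},\dots$ increases strictly until it reaches $T-1$. On $\pi_j$, player $\alpha$ therefore pays only for a subsequence of $\tau_{t_j}\tau_{t_j+1}\cdots\tau_{T-1}$, which proves~\eqref{eq:stay}. Taking $j=0$ gives $\cost_\alpha(Q)\le c_\alpha$ (if $v_0\in F_\alpha$, both sides are $0$).

A profitable deviation of $\alpha$ from $Q$ would have to leave $\pi$ before $F_\alpha$ is visited, say by a transition $\tau$ after $j$ steps, and then reach $F_\alpha$ along a $\chi_\alpha$-path $g$. But $h_{t_j}\tau$ is an $\alpha$-history of $P$, so Lemma~\ref{lem:punish} gives
\[
w_\alpha(h_{t_j})+w_\alpha(\tau g)\ge c_\alpha.
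\]
Comparing with~\eqref{eq:stay}, we get $w_\alpha(\tau g)\ge\cost_\alpha(\pi_j)$. The deviation gains nothing, and $Q$ is an NE.
\end{proof}

A lasso profile visits all the states of its outcome within $N$ steps, and there are finitely many lasso profiles. This gives the following.

\begin{corollary}\label{cor:bound}
The cost of every NE is at least some vector of $\NEset$. Each vector of $\NEset$ is the cost of a lasso NE, in which every player who reaches her target does so within $N$ steps. In particular, its finite entries are at most $NM$.
\end{corollary}

\section{Computing NE}

\begin{theorem}\label{thm:np}
The existence and threshold problems are in \NP.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lasso}, it suffices to guess a lasso profile $Q$, which takes at most $N+k|V|$ action vectors. We read $\cost(Q)$ off $\mu\eta$ and compare it with the threshold. It remains to check~\eqref{eq:ne} for each player $\alpha$.

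The $\alpha$-histories of $Q$ are the paths from the start of the lasso in the following graph. Take the lasso itself, with $|\mu\eta|$ vertices, and a separate copy of $V$. From each lasso vertex, add an edge into the copy for each other action of $\alpha$. From each state $v$ of the copy, add an edge within the copy for each $\alpha$-variant of the vector that the map for $\alpha$ assigns to $v$. The endpoints and weights of the edges are given by $\delta$ and $\cost_\alpha$. This graph has at most $(N+|V|)|\Act_\alpha|$ edges, and~\eqref{eq:ne} is a shortest-path query in it.
\end{proof}

Trying all lasso profiles and keeping the minimal costs of those that are NEs computes $\NEset$ in exponential time.

\subsection{Polynomial-Time Fragments}

With few players and small costs, Corollary~\ref{cor:bound} turns the definition of an NE into a small safety game.

\begin{theorem}\label{thm:fixed}
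For a fixed number of players and unary costs, $\NEset$ is computable in polynomial time. Hence the existence and threshold problems for such games are in \PTIME.
\end{theorem}

\begin{proof}
Call $c\in\{0,\dots,NM,\infty\}^\Omega$ \emph{feasible} if there is an NE such that all prefixes of its outcome of length at least $N$ have cost $c$. By Corollary~\ref{cor:bound}, $\NEset$ consists of the minimal feasible vectors. There are polynomially many candidates $c$, and we test each by the following game.

In each round, Proposer names an action vector. Challenger accepts it or changes one coordinate, and the resulting transition is taken. All changes in a play must concern the same player, the \emph{deviator}. Proposer loses on reaching a history $h$ such that
\begin{enumerate}
\item nobody has deviated, $|h|\ge N$ and $\cost(h)\ne c$; or
\item for some $\alpha$, nobody other than $\alpha$ has deviated and $\cost_\alpha(h)<c_\alpha$.
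\end{enumerate}
A strategy of Proposer is just a profile. It avoids the first condition exactly when its outcome is as required, and it then avoids the second exactly when it is an NE. So Proposer can avoid losing if and only if $c$ is feasible.

A position of this game need only record the state, the deviator if any, $\min(|h|,N)$, the set of players who have arrived, and each player's payment so far, capped at $NM+1$. There are polynomially many positions and moves. Delete the losing positions, and then repeatedly delete any position at which every proposal has a reply leading to a deleted position. Challenger can force a loss from each deleted position, and Proposer can stay among the others forever. Thus $c$ is feasible if and only if the initial position survives.
\end{proof}

The second fragment is immediate, as observed in~\cite{AAB}.

\begin{theorem}\label{thm:joint}
A game with a joint target and uniform costs always has an NE. Moreover, $\NEset=\{(d,\dots,d)\}$, where $d\in\NN\cup\{\infty\}$ is the distance from $v_0$ to the target.
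\end{theorem}

\begin{proof}
No outcome costs any player less than $d$. A profile that follows a shortest path to the target, or any profile if $d=\infty$, costs every player exactly $d$.
\end{proof}

\begin{remark}\label{rem:circuits}
Breadth-first search finds $d$ in polynomial time if $k$ is fixed or $\delta$ is a table. Theorem~11 of~\cite{AAB} asserts polynomial time with no such proviso, but one is needed unless $\PTIME=\NP$. Indeed, let each player choose the value of one variable of a formula $\varphi$, and let the game move from $v_0$ to the target if $\varphi$ holds and stay at $v_0$ otherwise. Then $d<\infty$ exactly when $\varphi$ is satisfiable. Now exchange the two cases and add a player who has no influence. The others can keep her from the target exactly when $\varphi$ is satisfiable. So the coalition values of~\cite[Theorem~3]{AAB} are also NP-hard to compute under the circuit encoding.
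\end{remark}

\section{Hardness Results}

We now prove the lower bounds in Table~\ref{tab}. All of them come from one game, in which the players must agree on a truth assignment that keeps each of them within a budget $B$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Players & Uniform costs & Unary costs & Binary costs\\
\hline
Fixed & \PTIME & \PTIME & \NP-c (JT)\\
\hline
Unbounded & \NP-c; trivial with JT & \NP-c (JT) & \NP-c (JT)\\
\hline
\end{tabular}
\caption{The classification of the existence problem from~\cite{AAB}. Here \NP-c means NP-complete, and (JT) means that hardness holds even with a joint target. Two players suffice for hardness in the first row.}
\label{tab}
\end{table}

The players are $1,\dots,k$ with $k\ge2$, and each has the actions $0,\dots,k$. Layer~$0$ consists of a single state. For $1\le i\le n$, layer $i$ consists of the two literals $x_i$ and $\neg x_i$. There are also absorbing states $f$ and $\bot$, and $\bot$ is nobody's target.
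\begin{itemize}
\item At $v_0$, let $\beta$ be the sum of the actions modulo $k+1$. If $\beta=0$, the game enters layer $0$. Otherwise it takes \emph{exit $\beta$}, a path on which actions have no further effect.
\item From layer $i-1$, where $1\le i\le n$, the game moves to $x_i$ if everyone plays $1$, to $\neg x_i$ if everyone plays $0$, and to $\bot$ otherwise. From layer $n$ it moves to $f$.
\end{itemize}
Outside the exits, the charges of a transition will depend only on the state it enters. Each truth assignment thus has a cost vector, that of the path from $v_0$ through its true literals to $f$.

\begin{lemma}\label{lem:budget}
Suppose that each exit $\beta$, counted from $v_0$, costs player $\beta$ exactly $B\in\NN$ and costs every other player more than $B$. Then the game has an NE if and only if some assignment costs every player at most $B$.
\end{lemma}

\begin{proof}
Whatever the others play at $v_0$, a player can select her own exit. So in an NE everyone pays at most $B$. As $k\ge2$, the outcome is not an exit. It either follows an assignment, or follows part of one and falls into $\bot$ after everyone has arrived. In the latter case any completion of the assignment has the same cost.

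Conversely, given such an assignment, let everyone play $0$ at $v_0$ and the assigned values in the layers. A deviation at $v_0$ leads to an exit and costs at least $B$. A later deviation either has no effect or leads to $\bot$, where the deviator's cost is unchanged if she has already arrived and infinite otherwise.
\end{proof}

\begin{theorem}\label{thm:hard}
The existence problem is \NP-hard for each of the following classes of games:
\begin{enumerate}
\item[(a)] two players, binary costs and a joint target;
\item[(b)] unboundedly many players, unary costs and a joint target;
\item[(c)] unboundedly many players and uniform costs.
\end{enumerate}
Consequently, the existence and threshold problems are \NP-complete.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:budget}. In (a) and (b), the joint target is $\{f\}$, and exit $\beta$ is a single step from $v_0$ to $f$ that charges $B$ to $\beta$ and $B+1$ to the others. All charges not mentioned in these two cases are $0$.

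(a) Take an instance $z_1,\dots,z_n$ of PARTITION with sum $2B$, doubling the numbers if necessary. Entering $x_i$ charges $(z_i,0)$, and entering $\neg x_i$ charges $(0,z_i)$. An assignment costs both players at most $B$ exactly when it splits the sum equally.

(b) Take an instance of 3SAT with at least two clauses and three distinct literals in each. The players are the clauses, and $B=2$. Entering a literal charges $1$ to every clause that contains its negation. A clause pays the number of its false literals, which is at most $B$ exactly when it is satisfied.

(c) Take the same players, uniform costs and $B=n+1$. Exit $\beta$ is a fresh path of $B$ steps from $v_0$ to an absorbing state $e_\beta$. The target of clause $\beta$ consists of $e_\beta$ and the literals of $\beta$. So exit $\beta$ costs $B$ to $\beta$ and $\infty$ to the others. An assignment costs a clause at most $n+1$ if it satisfies the clause, and $\infty$ otherwise.

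In each case the circuits compute only a modular sum, unanimity tests and table lookups, and can be built in polynomial time. The last assertion follows with Theorem~\ref{thm:np}.
\end{proof}

\begin{remark}\label{rem:pareto}
The upper bound in~\cite[Theorem~9]{AAB} is worded as saying that the test ``$c\in\NEset$'' is in \NP. The argument there does not check Pareto-optimality, and Theorem~\ref{thm:np} states the bound for the existence and threshold problems that~\cite{AAB} poses. The literal wording would imply $\NP=\coNP$. To see this, in (a) make every $z_i$ a multiple of $4$, so that $B$ is even, and let both exits cost $c=(B+1,B+1)$. Taking an exit, with both players prescribed action $2$ in the layers, is an NE of cost $c$. An NE with a smaller cost vector must follow an assignment. Its two costs are even and sum to $2B$, so both equal $B$. Conversely, an equal split gives an NE of cost $(B,B)$, as in Lemma~\ref{lem:budget}. Hence $c\in\NEset$ if and only if there is no equal split.
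\end{remark}

\section*{Related Work}

The complexity results reproved here are due to Klimo\v{s} et al.~\cite{KLST} and Almagor et al.~\cite{AAB}. The former also construct a B\"uchi automaton for all equilibrium outcomes, and the latter also study the prices of stability and anarchy; we treat neither topic. Both characterize outcomes through coalition values, as do Brihaye et al.~\cite{BBGT} for turn-based games and Bertrand et al.~\cite{BMSS} for congestion games. Main~\cite{Main} obtains memoryless punishments from the coalition games on turn-based arenas, including infinite ones. Our contribution is to take the punishments from the given equilibrium instead, and to merge the hardness proofs.

The individual devices have precedents. Enforcing a path by punishments comes from the folk theorem for repeated games, and cutting loops between visits to targets appears in~\cite{AAB,BBGT,BBMU}. Acting at each state as after an extremal history is a familiar way to remove memory in energy games; compare~\cite{BFLMS}. Gutierrez et al.~\cite{GNPW} guess memoryless punishments and evaluate them in one-player games, for mean-payoff objectives. The game in Theorem~\ref{thm:fixed} is a form of the suspect game of~\cite{BBMU} and the deviator game of~\cite{Bre}. The choice of PARTITION and 3SAT, and an opening move that lets any player opt out, follow~\cite{AAB}, which also uses modular sums. Taking clauses as players is standard; see, for example,~\cite{Umm}.

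\begin{thebibliography}{99}

\bibitem{AAB} S.~Almagor, R.~Alur and S.~Bansal. Equilibria in quantitative concurrent games. arXiv:1809.10503, 2018.

\bibitem{BMSS} N.~Bertrand, N.~Markey, S.~Sadhukhan and O.~Sankur. Dynamic network congestion games. arXiv:2009.13632, 2020.

\bibitem{BBMU} P.~Bouyer, R.~Brenguier, N.~Markey and M.~Ummels. Pure Nash equilibria in concurrent deterministic games. \emph{Logical Methods in Computer Science} 11(2:9), 2015.

\bibitem{BFLMS} P.~Bouyer, U.~Fahrenberg, K.~G.~Larsen, N.~Markey and J.~Srba. Infinite runs in weighted timed automata with energy constraints. In \emph{FORMATS}, 2008.

\bibitem{Bre} R.~Brenguier. Robust equilibria in concurrent games. arXiv:1311.7683, 2013.

\bibitem{BBGT} T.~Brihaye, V.~Bruy\`ere, A.~Goeminne and N.~Thomasset. On relevant equilibria in reachability games. arXiv:1907.05481, 2019.

\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

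\bibitem{GNPW} J.~Gutierrez, M.~Najib, G.~Perelli and M.~Wooldridge. Equilibrium design for concurrent games. arXiv:2106.10192, 2021.

\bibitem{KLST} M.~Klimo\v{s}, K.~G.~Larsen, F.~\v{S}tefa\v{n}\'ak and J.~Thaarup. Nash equilibria in concurrent priced games. In \emph{LATA}, LNCS 7183, pages 363--376, 2012.

\bibitem{Main} J.~C.~A.~Main. Arena-independent memory bounds for Nash equilibria in reachability games. In \emph{STACS}, 2024. Extended version: arXiv:2310.02142.

\bibitem{Umm} M.~Ummels. The complexity of Nash equilibria in infinite multiplayer games. In \emph{FoSSaCS}, 2008.

\end{thebibliography}

\end{document}
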